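# Private Learning Needs More Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether everything that can be learned from a stream in small memory can also be learned privately in small memory. Earlier separations between private and non-private space rely either on cryptographic assumptions or on user-level privacy. We prove an unconditional exponential separation for PAC learning from i.i.d. examples, under the standard item-level definition of differential privacy. We construct a partial concept class on $b$-bit examples that can be learned from one example with $\mathrm{polylog}(b)$ bits, and privately from $\mathrm{polylog}(b)$ examples. Yet every one-pass private learner, proper or not, needs $\tilde\Omega(b^{1/5})$ bits of memory or superpolynomially many examples. The same holds for replicable learners. For learners that use polylogarithmically many examples, we show that the worst-case memory overhead of privacy is a factor of $\tilde\Theta(b)$.

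## 1 Introduction

A learning system that runs on personal data faces two constraints. It often cannot keep its training set, and must update a small state as the examples go by. It also must not publish a model that exposes any one example. The two constraints appear to point in the same direction, since a learner that remembers little should have little to leak.

Each constraint has a mature theory. Differential privacy [DMNS06] is compatible with learning any finite class from logarithmically many examples [KLNRS11], although it can cost superpolynomial time under cryptographic assumptions [BZ16]. Bounded memory can force a learner to use exponentially many examples [Raz16, GRT18].

Much less is known about the two together. Dinur, Stemmer, Woodruff and Zhou [DSWZ23] asked whether privacy requires more space. They gave an exponential separation that uses cryptographic assumptions and applies to efficient algorithms. Epasto, Lyu and Manurangsi [ELM26] proved an unconditional separation for streaming estimation under *user-level* privacy, where one person contributes many updates. To our knowledge, no such unconditional separation was known in the basic setting where each person contributes one i.i.d. example, and the question was open for learning:

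*If a problem can be PAC learned in small memory, can it be privately PAC learned in small memory?*

We answer this question in the negative for partial concept classes [AHHM21], the form of PAC learning that allows a promise on the data, such as a margin. Our lower bound lets the learner perform unlimited computation on each example and output any function. Only the final hypothesis has to be private. The reason for the separation is that an accurate model can be copied from a single example, while producing a model that belongs to nobody requires holding information from many examples at once.

### 1.1 Our results

A partial concept labels some points of a universe $\mathcal X$ and is undefined on the others. Let $b=\lceil\log_2|\mathcal X|\rceil$ be the description size. A learner reads $n$ i.i.d. examples once and keeps $M$ bits between consecutive examples. It must succeed on every distribution consistent with a concept in the class. Section 2 has the formal definitions.

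Our main result shows that the memory needed for private learning is not bounded by any polynomial in the memory needed without privacy.

**Theorem 1.1.** *For all integers $k\ge 10$ and $1\le M\le 2^k$, there is a partial class of description size $b=O(k^2M^5)$ with the following properties.*

1. *It can be learned with zero error from one example using $O(k^2)$ bits of memory.*
2. *It has a $(1,0)$-private learner that uses $O(k^2)$ examples and has error at most $0.1$ with probability at least $0.9$.*
3. *Every $(\epsilon,\delta)$-private learner with $M$ bits of memory, $n\le 2^k$ examples and $\epsilon\le k$ has expected error at least*
$$\tfrac12-16n\delta-2^{-k}$$
*on some realizable distribution. The same holds for $\rho$-replicable learners, with $\rho$ in place of $16n\delta$.*

With $k=\lceil\log^2M\rceil$, the non-private learner uses $O(\log^4 b)$ bits, while a private learner needs $\tilde\Omega(b^{1/5})$ bits or $b^{\Omega(\log b)}$ examples. With $M=k^C$, we get any desired polynomial gap in memory against learners with $2^{b^{\Omega(1)}}$ examples. The requirement that $\delta$ be small compared with $1/n$ is necessary, because running the first learner on a uniformly random input example is $(0,1/n)$-private.

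Next we bound the cost of privacy from above. The first part below follows from the method of [BNS19]. The second shows that the promise in Theorem 1.1 cannot simply be dropped: for total classes the cost can be bounded independently of $b$.

**Theorem 1.2.** *Suppose a class $\mathcal C$, with $|\mathcal C|\ge2$, has a learner with $M_0\ge1$ bits and $n$ examples whose error is at most $0.01$ with probability at least $0.99$. For $\epsilon\in(0,1]$, it has $(\epsilon,0)$-private learners whose error is at most $0.1$ with probability at least $0.9$, using*

1. *$O(M_0/\epsilon)$ examples and $O(M_0b/\epsilon)$ bits;*
2. *if $\mathcal C$ is total, $O(\log|\mathcal C|/\epsilon)$ examples and $O(M_0n^2\log^2|\mathcal C|/\epsilon)$ bits.*

The first learner stores its whole sample. Our last result shows that this is nearly optimal.

**Theorem 1.3.** *For all integers $k\ge10$ and $M\ge2$, there is a partial class of description size $b=2^{O(k)}M\log M$ that can be learned with zero error from one example using $O(k+\log M)$ bits, and for which part 3 of Theorem 1.1 holds.*

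Take $k=\lceil C\log\log M\rceil$ for any constant $C$. Then $O(\log b)$ bits suffice without privacy, while a private learner with $\log^C M$ examples needs $b/\mathrm{polylog}(b)$ bits.

### 1.2 Technique overview

**Keys and ciphertexts.** A secret function $f$ assigns a value to each of many tags, and a pair $(a,f(a))$ is a *key*. Every example contains one key and a ciphertext of its label. The ciphertext can be opened by every key except the one that comes with it. A single training key is therefore a perfect classifier, but publishing that key violates privacy. We must show that a small-memory learner can neither derive a new key nor produce any other accurate function that does not point to its input.

**A warm-up: long ciphertexts.** Let the values of $f$ be independent, and let the ciphertext hide each $f(a)$ in a long list of decoys. A short summary of such a list says almost nothing about the true entry. Chen, Papadimitriou and Peng [CPP22] use this device to limit what an improper learner can pass to a later tester. Here it gives Theorem 1.3. It cannot give Theorem 1.1, since the ciphertext is longer than the number of tags. With polynomially many examples every key is seen repeatedly and can be released privately.

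**Short ciphertexts.** To allow superpolynomially many tags, we let $f$ be a polynomial curve. A ciphertext is a random polynomial map $F$ with $F(X,\lambda(X))=f(X)$ for a hidden random curve $\lambda$. A key $(a,v)$ tests whether $v$ lies in the image of $F(a,\cdot)$. The restrictions of $F$ to curves in general position are independent, and a moment bound then shows that a short summary of $F$ is nearly independent of $f$.

This must remain true for a learner that already holds some keys, and so can examine $F$ near points of the hidden curve. We give $\lambda$ and $f$ the same dimension. Then $F(a,\cdot)$ misses a constant fraction of values, which makes the test useful, yet it imposes no constraint on the derivatives of $f$.

**Forgetting keys.** Polynomially many keys determine $f$, so we cannot condition on all the keys the learner has seen. We maintain a set of at most $M$ of them, conditioned on which $f$ is nearly uniform. Each example adds one key. We then discard all keys that the state does not substantially constrain, at negligible cost because their tags are random. At the end, a hypothesis that is correlated with $f$ must point to a nonempty set of input keys. Privacy rules this out.

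### 1.3 Additional related work

**Memory and memorization.** The memory lower bounds of [Sha14, SVW16, Raz16, GRT18, BBS22] apply to all learners, so they do not separate private from non-private learning. Brown et al. [BBFST21] show that a shortage of data can force a model to memorize. In our setting data is plentiful, and memorization is forced by a shortage of memory. Lower bounds for pan-privacy [CU21] require the internal state to be private, which we do not.

**Tracing and stability.** Our construction can be viewed as a traitor tracing scheme [CFN94] against bounded storage [Mau92]. The connection between tracing and privacy is due to [DNRRV09]. Lemma 3.6 uses the density-restoring partition of [GLMWZ16, GPW17] and is related to presampling [Unr07, CDGS18]. Lemma 2.4 is a variant of known consequences of privacy for i.i.d. data [RRST16, BGH+23]. The moment bound in Section 3.4 follows the usual argument for limited independence [BR94].

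## 2 Preliminaries

**PAC learning.** A partial concept is a map $c:\mathcal X\to\{0,1,\star\}$ on a finite universe. It is *total* if it never takes the value $\star$. A distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$ is *realizable* by a class if some concept $c$ in the class satisfies $c(x)=y$ on the support of $\mathcal D$. The error of $h:\mathcal X\to\{0,1\}$ is $\mathrm{err}_{\mathcal D}(h)=\Pr_{\mathcal D}[h(x)\ne y]$.

**Definition 2.1 (Streaming learner).** A learner with $M$ bits and $n$ examples draws a random string $\omega$ and starts in a fixed state $s_0$. On examples $z_1,\dots,z_n$ it computes states $s_t\in\{0,1\}^M$, where $s_t$ is an arbitrary function of $(t,\omega,s_{t-1},z_t)$. It outputs a hypothesis $h:\mathcal X\to\{0,1\}$ determined by $(\omega,s_n)$.

**Privacy and replicability.** A learner is *$(\epsilon,\delta)$-private* if $\Pr[h(S)\in E]\le e^\epsilon\Pr[h(S')\in E]+\delta$ for every set $E$ and all sequences $S,S'$ that differ in one example. It is *$\rho$-replicable* [ILPS22] if, for every distribution, two runs with the same $\omega$ on independent samples give different outputs with probability at most $\rho$.

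**Lemma 2.2 ([MT07, KLNRS11]).** *For any finite set $\mathcal H$ of hypotheses and $\epsilon\in(0,1]$, there is an $(\epsilon,0)$-private algorithm with the following guarantee. Given $O(\log(2|\mathcal H|)/\epsilon)$ examples from any distribution, with probability at least $0.95$ it outputs a member of $\mathcal H$ whose error is within $0.05$ of the best in $\mathcal H$. It uses only the empirical errors of the members of $\mathcal H$.*

**Notation.** We write $X\approx_\gamma Y$ if the laws of $X$ and $Y$ have total variation distance at most $\gamma$. A random pair $(f,F)$ is *$(M,\gamma)$-hiding* if
$$(\sigma(F),f)\approx_\gamma(\sigma(F),\tilde f)$$
for every function $\sigma$ with values in $\{0,1\}^M$, where $\tilde f$ is an independent copy of $f$.

**Prerequisites from information theory.** We use two elementary facts.

**Fact 2.3.** *(a) If the pairs $(f_j,F_j)$, $j\in[\ell]$, are independent and each is $(M,\gamma)$-hiding, then $((f_j)_j,(F_j)_j)$ is $(M,\ell\gamma)$-hiding.*

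*(b) If $W_1,\dots,W_t$ are independent and $\sigma$ is an $M$-bit random variable, then the distance of $(\sigma,W_j)$ from the product of its marginals is at most $\sqrt{M/t}$ on average over $j$.*

*Proof.* For (a), replace the $f_j$ by independent copies one at a time, conditioning on all other coordinates. For (b), combine $\sum_jI(\sigma;W_j)\le M$ with the inequalities of Pinsker and Jensen. ∎

We also need that a private output is nearly independent of a large pool containing its input. The proof is in Appendix A.

**Lemma 2.4.** *Let $K\ge2$, and let $T,T'\sim\mathcal D^{nK}$ be independent. Split $T$ into $n$ blocks of size $K$, pick a uniform entry from each, and let $h$ be the output of an $(\epsilon,\delta)$-private learner on these entries. For every set $E$,*
$$\Pr[(h,T)\in E]\le3\Pr[(h,T')\in E]+16n\,(\delta+e^{2\epsilon}/K).$$

## 3 Lower bounds for private learning

We prove Theorem 1.1 in four steps. Section 3.1 defines key systems. Section 3.2 turns a key system into a learning problem and derives the theorem. Section 3.3 proves the lower bound for an arbitrary key system, and Section 3.4 constructs one with short ciphertexts.

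Throughout, $k\ge10$ and $M\ge1$ are integers, and
$$q=2^{40k},\qquad \eta=2^{-5k},\qquad r=\min\{M,2^k\}.$$

### 3.1 Key systems

Let $A$ be a set of $q$ *tags*, let $V$ be a finite set of *values*, and let $\mathcal F\subseteq V^A$ be a set of *secrets*. A *key* is a pair $(a,v)\in A\times V$, and it is a key *of* $f$ if $f(a)=v$. A *key set* is a set of keys with distinct tags. For a key set $I$, let $U_I$ be the uniform distribution on the secrets that have all the keys in $I$.

**Definition 3.1.** A *$(k,M)$-key system* consists of $A,V,\mathcal F$, a distribution $\mathsf{Enc}(f)$ on a finite set of ciphertexts for each $f\in\mathcal F$, and a predicate $\mathsf{Acc}(u,F)\in\{0,1\}$ on keys and ciphertexts, with these properties.

- **Independence.** For $f\sim U_\emptyset$, the values at any $2r+2$ distinct tags are independent and uniform.
- **Completeness.** If $u$ is a key of $f$ and $F\sim\mathsf{Enc}(f)$, then $\mathsf{Acc}(u,F)=1$.
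- **Soundness.** If keys $u,u'$ have different tags, $g\sim U_{\{u\}}$ and $F\sim\mathsf{Enc}(g)$, then $\Pr[\mathsf{Acc}(u',F)=1]\le q^{-2}$.
- **Hiding.** If $I$ is a key set with $|I|\le r+1$, $f\sim U_I$ and $F\sim\mathsf{Enc}(f)$, then $(f,F)$ is $(M,\eta)$-hiding.

**Lemma 3.2.** *If $M\le2^k$, there is a $(k,M)$-key system with $O(k^2)$-bit keys and $O(k^2M^5)$-bit ciphertexts.*

The proof appears in Section 3.4.

### 3.2 Hypothesis class

Fix a $(k,M)$-key system.

**Data universe.** A point of $\mathcal X$ is a pair $(u,F)$ of a key and a ciphertext.

**Concepts.** There is a concept $c_{f,\beta}$ for each $f\in\mathcal F$ and $\beta:A\to\{0,1\}$. It gives $((a,v),F)$ the label $\beta(a)$ if
$$v=f(a)\quad\text{and}\quad\mathsf{Acc}\big((a',f(a')),F\big)=\beta(a)\ \text{ for all }a'\ne a,$$
and it is undefined otherwise. Call this class $\mathcal C$.

**Lemma 3.3.** *$\mathcal C$ can be learned with zero error by storing the key and label of one example.*

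*Proof.* On the example $((u,F),y)$, output the function that maps $(u',F')$ to $y$ if $u'=u$, and to $\mathsf{Acc}(u,F')$ otherwise. Suppose $c_{f,\beta}$ is defined at $(u',F')$. If $u'=u$, its label is $y$. Otherwise $u$ and $u'$ are keys of $f$ with different tags, and its label is $\mathsf{Acc}(u,F')$. ∎

**Hard distributions.** For $f\in\mathcal F$, draw an example from $\mathcal D_f$ as follows.

1. Draw a uniform tag $a$ and a uniform bit $y$. Let $u=(a,f(a))$.
2. If $y=1$, let $g=f$. If $y=0$, draw a fresh $g\sim U_{\{u\}}$.
3. Draw $F\sim\mathsf{Enc}(g)$ and output $((u,F),y)$.

When $f\sim U_\emptyset$, the pair $(u,g)$ has the same law for both labels. Hence every fixed $h$ satisfies
$$\mathbb E_{f\sim U_\emptyset}\,\mathrm{err}_{\mathcal D_f}(h)=\tfrac12.\tag{1}$$

The following theorem is the core of the lower bound. We prove it in Section 3.3.

**Theorem 3.4.** *Draw $f\sim U_\emptyset$, and let $h$ be the output of a learner with $M$ bits on $n\le2^k$ examples from $\mathcal D_f$. If the learner is $(\epsilon,\delta)$-private with $\epsilon\le k$, then*
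$$\mathbb E\,\mathrm{err}_{\mathcal D_f}(h)\ge\tfrac12-16n\delta-2^{-2k}.$$
*If it is $\rho$-replicable, the same holds with $\rho$ in place of $16n\delta$.*

The distribution $\mathcal D_f$ is not realizable, but this is easy to repair.

**Lemma 3.5 (Reduction).** *Part 3 of Theorem 1.1 holds for $\mathcal C$.*

*Proof.* Define $\mathcal D_{f,\beta}$ like $\mathcal D_f$, with two changes: set $y=\beta(a)$, and, given $a$, condition $F$ on $c_{f,\beta}$ being defined at $(u,F)$. This distribution is realizable. By completeness and soundness, the conditioning removes probability at most $1/q$.

Draw $\beta$ uniformly, and consider $n$ training examples and one test example. Unless two of their tags coincide, their labels are independent uniform bits. So their joint law is within $(n+1)^2/q$ of $\mathcal D_f^{\,n+1}$. By Theorem 3.4 and $2^{-2k}+(n+1)^2/q\le2^{-k}$, the claimed bound holds on average over $(f,\beta)$, and therefore for some $(f,\beta)$. ∎

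*Proof of Theorem 1.1.* Use the key system of Lemma 3.2. Part 1 is Lemma 3.3. That learner has $2^{O(k^2)}$ possible outputs, so Lemma 2.2 gives part 2. Part 3 is Lemma 3.5. ∎

### 3.3 Memory lower bound

Call a random triple $(W,I,f)$ *ideal* if $I$ is a key set and $f$ has law $U_I$ conditioned on $(W,I)$. Put
$$\theta=\frac1{\sqrt q\,|V|}.$$
The first lemma shrinks $I$ to a subset that is either empty or belongs to a short list determined by $W$.

**Lemma 3.6 (Forgetting).** *Let $(W,I,f)$ be ideal, with $W$ finitely valued and $|I|\le r+1$. There are a rule $J(w,I)\subseteq I$ and collections $\mathcal L_w$ of nonempty key sets of size at most $r+1$ such that:*

1. *$J(w,I)$ is always empty or a member of $\mathcal L_w$;*
2. *$\mathcal L_w$ has at most $\eta^{-1}\theta^{-j}$ members of size $j$;*
3. *for $J=J(W,I)$ and a fresh $\tilde f\sim U_J$, we have $(W,J,f)\approx_{2\eta}(W,J,\tilde f)$.*

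The second lemma says that everything a small-memory learner knows about $f$ is explained by a few of its input keys.

**Lemma 3.7 (Simulation).** *In the experiment of Theorem 3.4, for any learner with $M$ bits, one can select a set $I$ of at most $r$ input keys so that $(h,I,f)\approx_{4n\eta}(h^*,I^*,f^*)$ for some ideal triple with $|I^*|\le r$.*

*Proof of Lemma 3.6.* Condition on $W=w$. We partition the possible values of $I$ greedily. Let $\mathcal R$ be the set of values not yet assigned. While $\Pr[I\in\mathcal R]\ge\eta$, choose an inclusion-maximal set $J$ of keys with
$$\Pr[J\subseteq I\mid I\in\mathcal R]\ge\theta^{|J|}.$$
One exists because the empty set qualifies. Remove the part $\mathcal E=\{I\in\mathcal R:J\subseteq I\}$ from $\mathcal R$, and set $J(w,I)=J$ on it. On the leftover values, and on pairs $(w,I)$ of probability zero, set $J(w,I)=\emptyset$.

Let $\mathcal L_w$ consist of the nonempty sets chosen. The parts are disjoint and each has probability at least $\eta\theta^{|J|}$. This proves the first two claims.

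Now fix a part $\mathcal E$ and its set $J$. By maximality, every set $H$ of keys disjoint from $J$ satisfies
$$\Pr[H\subseteq I\mid I\in\mathcal E]\le\theta^{|H|}.\tag{2}$$
Let $I,I'$ be independent draws conditioned on $\mathcal E$. By the independence property, the conditional law of $f$ has density
$$\varphi(f)=\mathbb E_I\big[\,|V|^{|I\setminus J|}\,\mathbf 1[f\text{ has all keys in }I]\,\big]$$
with respect to $U_J$. A secret drawn from $U_J$ has all keys in $I\cup I'$ with probability either $0$ or $|V|^{-|(I\cup I')\setminus J|}$. Using (2),
$$\mathbb E_{U_J}\varphi^2\le\mathbb E\,|V|^{|(I\cap I')\setminus J|}\le\mathbb E_I\sum_{H\subseteq I\setminus J}|V|^{|H|}\Pr[H\subseteq I']\le(1+q^{-1/2})^{r+1}\le1+\eta^2 .$$
So on each part the law of $f$ is within $\eta$ of $U_J$. The leftover has probability less than $\eta$, which gives the third claim. ∎

*Proof of Lemma 3.7.* Fix the learner's random string. We define an auxiliary process on ideal triples $(s,J,f)$ with $|J|\le r$, starting from $(s_0,\emptyset,f)$ with $f\sim U_\emptyset$. Its $t$-th step is as follows.

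- (a) Draw $((u,F),y)\sim\mathcal D_f$. Let $s'$ be the learner's next state, and let $I=J\cup\{u\}$.
- (b) Redraw $f$ from $U_I$.
- (c) Let $J'=J(s',I)$, using the rule that Lemma 3.6 gives for the ideal triple $(s',I,f)$. If $|J'|=r+1$, reset $J'$ to $\emptyset$.
- (d) Redraw $f$ from $U_{J'}$, and move to $(s',J',f)$.

The *real* process uses the same rules but omits (b) and (d). It is an ordinary run of the learner, together with a set of at most $r$ input keys. We show that, starting from the auxiliary law at time $t-1$, a real step and an auxiliary step give laws within $4\eta$ of each other. The two processes are then within $4n\eta$ at time $n$, by the triangle inequality and data processing.

For (b), condition on $(s,J,u,y)$. Then $f\sim U_I$, and $s'$ is an $M$-bit function of $F$. If $y=0$, then $F$ is independent of $f$. If $y=1$, the hiding property applies. So (b) changes the law of $(s',I,f)$ by at most $\eta$.

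By Lemma 3.6, (d) changes the law of $(s',J',f)$ by at most $2\eta$ plus the probability of a reset. If $r=2^k$, then $|J'|\le n\le r$ and no reset occurs. Otherwise $r=M$. In the auxiliary process, given the past keys, any key not seen before is drawn with probability at most $1/(q|V|)$. Summing over the times of first appearance, a fixed set of $j$ keys has been seen with probability at most $(n/(q|V|))^j$. A union bound over the $2^M$ states and their lists bounds the probability of a reset by
$$2^M\eta^{-1}\Big(\frac n{\theta q|V|}\Big)^{M+1}=2^M\eta^{-1}\Big(\frac n{\sqrt q}\Big)^{M+1}\le\frac n{\eta\sqrt q}\le\eta.$$

Finally, apply the learner's output map in both processes and average over its random string. Both operations preserve idealness. ∎

*Proof of Theorem 3.4.* Take $(h,I,f)$ and $(h^*,I^*,f^*)$ from Lemma 3.7. Apply Lemma 3.6 to the second triple, with $W=h^*$, to get a rule $J$ and lists $\mathcal L_h$. Say that $h$ *points to* a sequence of examples if some member of $\mathcal L_h$ is contained in the keys of that sequence.

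We first bound the probability of pointing to fresh data. Let $N\le2^{8k}$, condition on $(h^*,I^*)$, and draw $N$ fresh examples from $\mathcal D_{f^*}$. They contain a tag of $I^*$ with probability at most $Nr/q$. A key set of size $j\le r+1$ that avoids the tags of $I^*$ appears among them with probability at most $|V|^{-j}(N/q)^j$. So $h^*$ points to them with probability at most
$$\frac{Nr}q+\eta^{-1}\sum_{j\ge1}\Big(\frac N{\sqrt q}\Big)^j\le\eta.$$
In the real experiment, a fresh sample $T'\sim\mathcal D_f^N$ therefore satisfies
$$\Pr[h\text{ points to }T']\le\eta+4n\eta.\tag{3}$$

If the learner is private, generate its input from a pool $T$ as in Lemma 2.4, with $K=2^{7k}$. Applying that lemma for each $f$ gives
$$\Pr[h\text{ points to }T]\le3\Pr[h\text{ points to }T']+\Delta,\tag{4}$$
where $\Delta=16n\delta+16\cdot2^{-3k}$. If the learner is replicable, let $T$ be its input. Comparing with a second run on an independent sample gives (4) with $\Delta=\rho$.

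The set $I$ consists of keys of $T$, so $h$ points to $T$ whenever $J(h,I)\ne\emptyset$. By (3), (4) and Lemma 3.7,
$$\Pr[J(h^*,I^*)\ne\emptyset]\le3\eta+16n\eta+\Delta.$$
By the third claim of Lemma 3.6, $(h^*,f^*)$ is then within $5\eta+16n\eta+\Delta$ of a pair in which the secret is uniform and independent of the hypothesis. Thus $(h,f)$ is within $25n\eta+\Delta$ of such a pair. By (1), the expected error is at least $\frac12-25n\eta-\Delta$. The theorem follows from $25\cdot2^{-4k}+16\cdot2^{-3k}\le2^{-2k}$. ∎

### 3.4 A key system with short ciphertexts

We now prove Lemma 3.2. Here $r=M$. The tags are the elements of the field $\mathbb F$ of size $q$. Let $\mathbb F[X]_d$ denote the polynomials of degree at most $d$, and set
$$m=2M,\qquad L=m^2,\qquad B=mL.$$

#### 3.4.1 One component

Give $X$ weight $1$ and give $Y_1,Y_2$ weight $L$. Let $\mathcal P$ be the space of polynomials in $X,Y_1,Y_2$ of weighted degree at most $B$. For $P\in\mathcal P$ and $\lambda\in\mathbb F[X]_L^2$, write
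$$P[\lambda]=P(X,\lambda(X))\in\mathbb F[X]_B.$$

A secret is a pair $f\in\mathbb F[X]_B^2$. To encrypt it, draw $\lambda\in\mathbb F[X]_L^2$ uniformly, and output a uniform $F\in\mathcal P^2$ subject to $F[\lambda]=f$. Equivalently, all terms of $F$ that involve $Y_1$ or $Y_2$ are uniform, and the equation determines the remaining terms. A key $(a,v)$ accepts $F$ if $F(a,w)=v$ for some $w\in\mathbb F^2$. The keys of $f$ always accept, with $w=\lambda(a)$.

**Lemma 3.8.** *In the soundness experiment for one component, $u'$ accepts with probability at most $3/4$.*

*Proof.* Let $u'=(a',v')$. The value $g(a')$ is uniform, so $F(a',\cdot)$ is a uniform pair of polynomials of degree at most $m$. Since $m\ge2$, its values at the $q^2$ points of $\mathbb F^2$ are uniform and 3-wise independent. By the Bonferroni inequality, one of them equals $v'$ with probability at most $1-\frac{q^2-1}{2q^2}+\frac16\le\frac34$. ∎

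**Lemma 3.9.** *For one component, if $|I|\le M+1$, $f\sim U_I$ and $F$ encrypts $f$, then $(f,F)$ is $(M,2m^2/\sqrt q)$-hiding.*

*Proof.* Write $I=\{(a,v_a):a\in A_0\}$, and let $i=|A_0|\le m$, $Z=\prod_{a\in A_0}(X-a)$ and $L'=L-i$. The pair $(F,\lambda)$ is uniform subject to $F(a,\lambda(a))=v_a$ for $a\in A_0$, and $f=F[\lambda]$.

Let $\xi$ consist of the values $w_a=\lambda(a)$ for $a\in A_0$, together with all Taylor coefficients of $F$ of total degree less than $m$ at each point $(a,w_a)$. Condition on $\xi$. Then $\lambda$ and $F$ are independent, with
$$\lambda=\lambda_*+Z\mu,\qquad F\in F_*+\mathcal P_0^2.$$
Here $\lambda_*,F_*$ are fixed, $\mu$ is uniform in $\mathbb F[X]_{L'}^2$, and $F$ is uniform in its coset. The subspace $\mathcal P_0\subseteq\mathcal P$ consists of the polynomials that vanish to order at least $m$ at every $(a,w_a)$.

For $P\in\mathcal P_0$, the polynomial $P[\lambda]$ is divisible by $Z^m$. Also, $\mathcal P_0$ contains all multiples of $Z^m$ in $\mathbb F[X]_B$. So for fixed $\lambda$, the pair $F[\lambda]$ is uniform on
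$$R_\lambda=F_*[\lambda]+Z^m\,\mathbb F[X]_{mL'}^2 .$$
Given $\lambda$, let $f^\circ$ be uniform on $R_\lambda$ and independent of $F$. We will show that $f$ can be replaced by $f^\circ$, and that $f^\circ\sim U_I$ for most $\xi$.

**Step 1: curves in general position.** Say that $\lambda$ and $\lambda'$ are *apart* if the two entries $d_1,d_2$ of $(\lambda-\lambda')/Z$ have nonzero resultant as polynomials of formal degree $L'$. The resultant is a nonzero polynomial of degree $2L'$ in their coefficients. By the Schwartz–Zippel lemma, a random $\lambda$ fails to be apart from a fixed $\lambda'$ with probability at most $2L/q$.

If they are apart, the Sylvester matrix is invertible, so $d_1\mathbb F[X]_{L'-1}+d_2\mathbb F[X]_{L'-1}=\mathbb F[X]_{2L'-1}$. Multiplying by powers of $X$ gives
$$\mathbb F[X]_{jL'}=d_1\mathbb F[X]_{(j-1)L'}+d_2\mathbb F[X]_{(j-1)L'}\qquad(j\ge2).\tag{5}$$

We claim that if $\lambda_1$ is apart from each of $\lambda_2,\dots,\lambda_m$, then $F[\lambda_1]$ is independent of $(F[\lambda_2],\dots,F[\lambda_m])$. Write $\lambda_1-\lambda_l=Z\cdot(d_{l,1},d_{l,2})$. By $m-1$ applications of (5), the space $\mathbb F[X]_{mL'}$ is spanned by products $c\prod_{l=2}^md_{l,j_l}$ with $c\in\mathbb F[X]_{L'}$ and $j_l\in\{1,2\}$. For such a product, let
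$$P=c\,Z\prod_{l=2}^m\big(Y_{j_l}-\lambda_{l,j_l}(X)\big).$$
Its weighted degree is at most $L'+i+(m-1)L=B$. Each of the $m$ factors after $c$ vanishes at every $(a,w_a)$, so $P\in\mathcal P_0$. Moreover,
$$P[\lambda_1]=Z^mc\prod_{l=2}^md_{l,j_l},\qquad P[\lambda_l]=0\quad(l\ge2).$$
By adding elements of $\mathcal P_0^2$ to $F$, we can therefore move $F[\lambda_1]$ anywhere in $R_{\lambda_1}$ without changing the other restrictions. This proves the claim.

**Step 2: a moment bound.** Fix an $M$-bit function $\sigma$ and a test $\psi(s,f)\in\{0,1\}$. Define
$$g_s(\lambda,f)=\psi(s,f)-\mathbb E_{f'\in R_\lambda}\psi(s,f'),\qquad G_s(F)=\mathbb E_\lambda\,g_s(\lambda,F[\lambda]).$$
The advantage of $\psi$ in distinguishing $(\sigma(F),f)$ from $(\sigma(F),f^\circ)$ is $\mathbb E_FG_{\sigma(F)}(F)$. We have
$$\mathbb E_FG_s(F)^m=\mathbb E_{\lambda_1,\dots,\lambda_m}\mathbb E_F\prod_{l=1}^mg_s(\lambda_l,F[\lambda_l]).$$
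The inner expectation is at most $1$ in absolute value. By Step 1, it is zero if some $\lambda_l$ is apart from all the others.

In the remaining case, the graph on $[m]$ whose edges are the pairs that are not apart has no isolated vertex. It therefore contains a forest with $m/2$ edges. There are at most $(m^2/2)^{m/2}$ such forests. Each occurs with probability at most $(2L/q)^{m/2}$, because the differences along the edges of a forest are independent. Thus $\mathbb EG_s^m\le(m^2L/q)^{m/2}$. Since $m$ is even,
$$\mathbb E\,G_{\sigma(F)}(F)\le\Big(\sum_s\mathbb E\,G_s^m\Big)^{1/m}\le2^{M/m}m\sqrt{L/q}=\frac{\sqrt2\,m^2}{\sqrt q}.\tag{6}$$

**Step 3: the law of $f^\circ$.** Call $\xi$ *regular* if the $2\times2$ Jacobian $\partial_YF(a,w_a)$ is invertible for every $a\in A_0$. Before we condition on $\xi$, each of these matrices is uniform, since the coefficients of $Y_1$ and $Y_2$ in $F$ are uniform given $\lambda$ and the higher terms. So $\xi$ is regular except with probability at most $2m/q$.

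Fix a regular $\xi$ and a tag $a\in A_0$. For $1\le j<m$, the coefficient of $(X-a)^j$ in $F_*[\lambda]$ equals the Jacobian times the corresponding coefficient of $\lambda$, plus a function of the lower coefficients of $\lambda$. Modulo $(X-a)^m$, the map $\lambda\mapsto F_*[\lambda]$ is therefore a bijection from residues with value $w_a$ to residues with value $v_a$.

Since $L\ge im$, the residue of $\lambda$ modulo $Z^m$ is uniform subject to its values on $A_0$. By the Chinese remainder theorem, the residue of $F_*[\lambda]$ is uniform subject to the values $v_a$. Hence $f^\circ\sim U_I$, independently of $F$.

Averaging over $\xi$ and using (6), the hiding error is at most $\sqrt2\,m^2/\sqrt q+2m/q\le2m^2/\sqrt q$. ∎

#### 3.4.2 Proof of Lemma 3.2 via independent copies

Take $\ell=200k$ components with independent secrets and independent encryptions, so that $V=\mathbb F^{2\ell}$. A key accepts if it accepts in every component.

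Independence holds because $2M+1\le B<q$, and completeness is immediate. By Lemma 3.8, the soundness error is at most $(3/4)^{200k}\le q^{-2}$. The components remain independent under $U_I$. So Fact 2.3(a) and Lemma 3.9 bound the hiding error by
$$2\ell m^2/\sqrt q\le1600k\cdot2^{-18k}\le\eta.$$
A key takes $(2\ell+1)\log_2q=O(k^2)$ bits. Since $\dim\mathcal P\le(m+1)^2(B+1)=O(M^5)$, a ciphertext takes $O(k^2M^5)$ bits. ∎

## 4 Memory efficient private algorithms

We prove Theorem 1.2. The first learner stores complete examples. The second uses the fact that a small-memory learner for a total class forces the examples to be compressible.

*Proof of part 1.* Draw the random string $\omega$ of the given learner. Let $\mathcal H_\omega$ be its set of possible outputs, which has size at most $2^{M_0}$ and does not depend on the data. With probability at least $0.99$, it contains a hypothesis of error at most $0.01$. Store $O(M_0/\epsilon)$ examples and apply Lemma 2.2 to $\mathcal H_\omega$. ∎

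The *dual VC dimension* of a total class is the largest $d$ for which there are concepts $c_1,\dots,c_d$ and points $x_v$, $v\in\{0,1\}^d$, with $c_j(x_v)=v_j$. The next lemma is a simple form of the hide-and-seek argument of [Sha14].

**Lemma 4.1.** *A total class that satisfies the hypothesis of Theorem 1.2 has dual VC dimension $d\le3M_0n^2$.*

*Proof.* We may assume $d\ge3$. Let $\mathcal D_0$ be the law of $(x_v,y)$ for uniform independent $v$ and $y$. The bits $W_j=v_j\oplus y$ are independent and uniform. Let $\mathcal D_j$ be $\mathcal D_0$ conditioned on $W_j=0$. This distribution is realizable by $c_j$.

Change the examples from $\mathcal D_0$ to $\mathcal D_j$ one at a time, starting with the last. When example $t$ is changed, the law of $(\omega,s_{t-1})$ does not depend on $j$. By Fact 2.3(b), the change moves the law of $(\omega,s_t)$, and hence of the output, by at most $\sqrt{M_0/d}$ on average over $j$.

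Distinct $c_j$ disagree on half of the points $x_v$. So a hypothesis has error at most $0.01$ for at most one $\mathcal D_j$. It follows that $0.99\le1/d+n\sqrt{M_0/d}$, which gives the bound. ∎

*Proof of part 2.* By the Sauer–Shelah lemma, there are at most $(|\mathcal C|+1)^d$ distinct vectors $(c(x))_{c\in\mathcal C}$. For each example, store its label and the index of its vector, using $O(M_0n^2\log|\mathcal C|)$ bits. This determines the empirical error of every concept, so we can apply Lemma 2.2 to $\mathcal C$. ∎

## 5 A nearly linear lower bound for sample-efficient learning

We prove Theorem 1.3 by applying Section 3 to a second key system. It uses lists of decoys, as in [CPP22].

*Proof of Theorem 1.3.* Let $t=Mq^2/\eta^2$, let $|V|=tq^2$, and let $\mathcal F=V^A$. A ciphertext contains an independent list $F_a\in V^t$ for each tag $a$. To draw $F_a$, put $f(a)$ at a uniform position and fill the other positions with independent uniform values. A key $(a,v)$ accepts if $v$ occurs in $F_a$.

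Independence and completeness are immediate. In the soundness experiment the relevant list is uniform in $V^t$, so the acceptance probability is at most $t/|V|=q^{-2}$.

Under $U_I$, the pairs $(f(a),F_a)$ are independent. If $a$ is a tag of $I$, then $f(a)$ is constant. Otherwise $F_a$ is uniform and $f(a)$ is its entry at an independent uniform position. By Fact 2.3(b), each pair is $(M,\sqrt{M/t})$-hiding. By Fact 2.3(a), the total hiding error is at most $q\sqrt{M/t}=\eta$.

This is therefore a $(k,M)$-key system. Its keys take $O(k+\log M)$ bits, and its ciphertexts take $qt\lceil\log_2|V|\rceil=2^{O(k)}M\log M$ bits. Lemmas 3.3 and 3.5 complete the proof. ∎

## 6 Discussion

Privacy and small memory can each be easy to achieve for a learning problem and still be incompatible. The conflict does not depend on computational assumptions, on the order of the data, or on the form of the hypothesis. In our construction, an accurate learner with little memory must output a model that points to its own training examples.

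The main question we leave open concerns total classes. Our hard distributions are realizable by a total class of size $2^{O(k^2)}$, but the one-example learner relies on the promise expressed by the partial concept. Theorem 1.2 rules out a superpolynomial separation for total classes when the non-private sample size and $\log|\mathcal C|$ are both polynomial in the memory. It says less outside that range.

Our lower bounds also cover only one pass over the sample. Finally, we do not know whether the exponent $1/5$ in Theorem 1.1 can be raised to $1$ for learners with arbitrary polynomial sample size.

## A Missing proof from Section 2

*Proof of Lemma 2.4.* Let $N=nK$ and $\kappa=e^\epsilon/K$. Write $P_T$ for the law of the output given the pool $T$. If $T$ and $\bar T$ differ only at position $i$, then
$$P_T=(1-\tfrac1K)\nu_0+\tfrac1K\nu_1,\qquad P_{\bar T}=(1-\tfrac1K)\nu_0+\tfrac1K\bar\nu_1,$$
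where $\nu_0$ is the output law when position $i$ is not picked. The inputs that produce any two of $\nu_0,\nu_1,\bar\nu_1$ can be coupled to differ in at most one example. So for every set $H$ of hypotheses, both $\nu_1(H)$ and $\bar\nu_1(H)$ are at most $e^\epsilon P_{\bar T}(H)+\delta$. Hence
$$|P_T(H)-P_{\bar T}(H)|\le\kappa P_{\bar T}(H)+\delta/K.$$

Let $p_i$ be the law of the output given the first $i$ entries of $T$. For each $h$, the sequence $p_i(h)$ is a martingale. Averaging the last inequality gives $|p_i(H)-p_{i-1}(H)|\le\kappa p_{i-1}(H)+\delta/K$. Applying this separately to the large positive and large negative increments, we get
$$\sum_h\big(|p_i(h)-p_{i-1}(h)|-\kappa p_{i-1}(h)\big)_+\le2\delta/K.\tag{7}$$

For $x\ge0$, let $\phi(x)=(x-1)^2/(x+1)=x-3+4/(x+1)$. Note that $\phi(x)\ge(x-3)_+$. For $x,x+d\ge0$,
$$\phi(x+d)-\phi(x)-\phi'(x)d=\frac{4d^2}{(x+1)^2(x+d+1)}.$$
If $|d|\le2\kappa x$, this is at most $16\kappa^2$. Otherwise it is at most $4|d|\le8(|d|-\kappa x)$.

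Define $\Phi_i=\mathbb E\sum_hp_0(h)\,\phi(p_i(h)/p_0(h))$, summing over $h$ with $p_0(h)>0$. The linear terms have mean zero, so (7) gives
$$\Phi_i-\Phi_{i-1}\le16\kappa^2+16\delta/K.$$
Since $\Phi_0=0$, we conclude that
$$\Pr[(h,T)\in E]-3\Pr[(h,T')\in E]\le\mathbb E\sum_h\big(p_N(h)-3p_0(h)\big)_+\le\Phi_N\le16n\,(e^{2\epsilon}/K+\delta).\qquad∎$$
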